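# Curve Reconstruction in Inverse Problems: A Short Proof that Divergence-Measure Fields and Integrable Fields Give the Same Infimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsafack, Blanc-Féraud and Aubert showed that the CROC functional for curve reconstruction keeps the same infimum when divergence-measure fields are replaced by integrable fields with integrable divergence. We give a short, self-contained proof. It rests on one mollification, whose radius vanishes at the boundary, and on Mazur's lemma. It uses no minimizer, no representer theorem and no decomposition into curves. The proof applies to every open subset of $\mathbb R^d$ and every linear, weak-\*-to-weak continuous forward operator with values in a Hilbert space.

**Keywords:** inverse problems, curve reconstruction, divergence-measure fields, relaxation, variable step mollifier.

## 1. Introduction

To recover filaments from blurred data, one needs a regularizer that favours curves. Laville et al. [7] proposed for this purpose the functional CROC (Curves Represented on Charges),

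$$T_\lambda(m)=\frac12\|y-\Phi m\|_{\mathcal H}^2+\lambda\big(\|m\|_{\rm TV}+\|\operatorname{div}m\|_{\rm TV}\big).\tag{CROC}$$

Here $y$ is the observation and $\Phi$ is the forward operator. The unknown $m$ ranges over the space $\mathcal V(\mathcal X)$ of finite vector measures on $\mathcal X$ whose divergence is a finite measure. For finitely many measurements, they showed that some minimizer is a finite combination of curves. This result builds on Smirnov's decomposition theorem [9].

Optimizing over curves is difficult. Tsafack et al. [10] therefore restricted $T_\lambda$ to the space $\mathcal W(\mathcal X)$ of integrable fields with integrable divergence, which can be discretized on a grid. Their main theorem [10, Theorem 4.3] says that this restriction does not change the infimum, for a bounded open set $\mathcal X\subset\mathbb R^2$ and a weak-\*-to-weak continuous acquisition operator.

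Their proof takes from [7] a minimizer made of finitely many curves lying in $\mathcal X$. It extends this minimizer to the plane, mollifies it, restricts it back to $\mathcal X$, and passes to the limit in each term of the energy. The curves serve to keep the minimizer away from $\partial\mathcal X$, where a mollifier of fixed radius creates new divergence.

### 1.1 Contributions

We let the radius of the mollifier vanish at the boundary. Every field can then be mollified inside $\mathcal X$, and nothing needs to be known about minimizers.

In Section 3, we approximate any $m\in\mathcal V(\mathcal X)$ by elements of $\mathcal W(\mathcal X)$ whose norm is at most $1+\varepsilon$ times that of $m$. The divergence is handled by the chain rule.

In Section 4, we deduce the equality of the infima from Mazur's lemma (Theorem 4.2). The set $\mathcal X\subset\mathbb R^d$ is any open set, and $\Phi$ is linear and satisfies a continuity assumption implied by weak-\*-to-weak continuity. The whole argument is in Appendices A and B.

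In Section 5, we give an example in which no minimizer is compactly supported in $\mathcal X$. Thus the step that we remove from the proof in [10] is not always available.

The mollifier itself is not new. Smoothing a current by averaging its images under maps close to the identity is de Rham's method [5, §15]. Variable step mollifiers go back to Burenkov [3], and Hintermüller, Papafitsoros and Rautenberg [6] study them with a radius that vanishes on the boundary. Variable-radius versions that commute with the exterior derivative are used in finite element theory by Christiansen and Winther [4] and Licht [8]. Our operators $P_\varepsilon$ and $Q_\varepsilon$ are of this type, acting on $0$-forms and $1$-forms. Our contribution is to observe that their transposes settle the relaxation problem directly. We prove all the properties of these operators that we need.

## 2. Preliminaries and Notation

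**Notation 2.1.** Throughout, $\mathcal X$ is a nonempty open subset of $\mathbb R^d$, and $\mathcal M(\mathcal X)$ is the space of finite signed Radon measures on $\mathcal X$. For $m\in\mathcal M(\mathcal X)^n$ and a bounded Borel map $g:\mathcal X\to\mathbb R^n$, we write $\langle m,g\rangle=\sum_i\int g_i\,\mathrm dm_i$. We use the same norms as [10]:

$$\|g\|_\infty=\max_i\sup_{\mathcal X}|g_i|,\qquad \|m\|_{\rm TV}=\sum_i|m_i|(\mathcal X),\qquad \|f\|_{L^1}=\sum_i\int_{\mathcal X}|f_i|\,\mathrm dx .$$

Thus $|\langle m,g\rangle|\le\|m\|_{\rm TV}\|g\|_\infty$ and $\|f\,\mathrm dx\|_{\rm TV}=\|f\|_{L^1}$.

**Definition 2.2 (Divergence-measure fields).** A measure $m\in\mathcal M(\mathcal X)^d$ belongs to $\mathcal V(\mathcal X)$ if there is a measure $\operatorname{div}m\in\mathcal M(\mathcal X)$ such that

$$\langle\operatorname{div}m,\psi\rangle=-\langle m,\nabla\psi\rangle\qquad\forall\,\psi\in C_c^\infty(\mathcal X).$$

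We set $\|m\|_{\mathcal V}=\|m\|_{\rm TV}+\|\operatorname{div}m\|_{\rm TV}$.

**Definition 2.3 (Weak-\* and narrow convergence).** A sequence $(m_n)$ converges *weak-\** to $m$ in $\mathcal V(\mathcal X)$ if

$$\langle m_n,g\rangle\to\langle m,g\rangle\quad\text{and}\quad\langle\operatorname{div}m_n,\psi\rangle\to\langle\operatorname{div}m,\psi\rangle$$

for all $g\in C_0(\mathcal X)^d$ and $\psi\in C_0(\mathcal X)$. It converges *narrowly* if this holds for all bounded continuous $g$ and $\psi$. Narrow convergence implies weak-\* convergence.

Besides the theorems of Fubini–Tonelli and of dominated convergence, the main proof uses one textbook result.

**Lemma 2.4 (Mazur [2, Corollary 3.8]).** *If $h_k\rightharpoonup h$ weakly in a Hilbert space, then $h$ is a limit in norm of finite convex combinations of the $h_k$.*

## 3. The Space $\mathcal W$: Approximation with Control of the Norm

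**Definition 3.1.** Following [10], we set

$$\mathcal W(\mathcal X)=\{f\,\mathrm dx\mid f\in L^1(\mathcal X)^d,\ \operatorname{div}f\in L^1(\mathcal X)\}.$$

This is a linear subspace of $\mathcal V(\mathcal X)$, on which $\|f\,\mathrm dx\|_{\mathcal V}=\|f\|_{L^1}+\|\operatorname{div}f\|_{L^1}$.

**Proposition 3.2.** *For every $m\in\mathcal V(\mathcal X)$ there is a family $(m_\varepsilon)_{0<\varepsilon<1}$ in $\mathcal W(\mathcal X)$ such that*

$$\|m_\varepsilon\|_{\mathcal V}\le(1+\varepsilon)\|m\|_{\mathcal V}\qquad\text{and}\qquad m_\varepsilon\to m\ \text{ narrowly in }\mathcal V(\mathcal X)\text{ as }\varepsilon\to0 .$$

The proof is in Appendix A. The density result [10, Proposition 3.3] gives only local convergence of the divergences and no bound on their mass. The bound above is what allows us to treat an arbitrary $m$.

## 4. The Relaxed CROC Functional

**Definition 4.1 (CROC and its relaxation).** Let $\mathcal H$ be a real Hilbert space, $y\in\mathcal H$ and $\lambda\ge0$. Let $\Phi:\mathcal V(\mathcal X)\to\mathcal H$ be a linear map such that

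$$m_n\to m\ \text{ narrowly in }\mathcal V(\mathcal X)\quad\Longrightarrow\quad\Phi m_n\rightharpoonup\Phi m\ \text{ weakly in }\mathcal H.\tag{H}$$

The functional $T_\lambda$ is given by (CROC). Its restriction to $\mathcal W(\mathcal X)$ is

$$D_\lambda(f\,\mathrm dx)=\frac12\|y-\Phi(f\,\mathrm dx)\|_{\mathcal H}^2+\lambda\big(\|f\|_{L^1}+\|\operatorname{div}f\|_{L^1}\big).$$

Every weak-\*-to-weak continuous operator satisfies (H), so the setting of [10] is included.

Assumption (H) also holds for $\mathcal H=L^2(\mathcal X)$ and $\Phi m(x)=\int_{\mathcal X}\varphi(u-x)\cdot\mathrm dm(u)$, with any kernel $\varphi\in L^2(\mathbb R^d)^d$. Indeed, for $q\in L^2(\mathcal X)$ we have $\langle\Phi m,q\rangle_{\mathcal H}=\langle m,g_q\rangle$, where $g_q(u)=\int_{\mathcal X}\varphi(u-x)q(x)\,\mathrm dx$ is bounded and continuous.

**Theorem 4.2 (Equality of the infima).** *In the setting of Definition 4.1,*

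$$\inf_{m\in\mathcal V(\mathcal X)}T_\lambda(m)=\inf_{m\in\mathcal W(\mathcal X)}D_\lambda(m).$$

*More precisely, every $m\in\mathcal V(\mathcal X)$ is the narrow limit of a sequence $(w_n)$ in $\mathcal W(\mathcal X)$ with $\limsup_nD_\lambda(w_n)\le T_\lambda(m)$.*

The proof is in Appendix B. We recover from it the statement on minimizers of [10, Proposition 4.4], by the same compactness argument, together with a converse.

**Proposition 4.3.** *Assume in addition that $\lambda>0$ and that $\Phi$ is weak-\*-to-weak continuous. Then every minimizing sequence of $D_\lambda$ has a subsequence converging weak-\* to a minimizer of $T_\lambda$. Conversely, every minimizer of $T_\lambda$ is the weak-\* limit of a minimizing sequence of $D_\lambda$.*

*Proof.* A minimizing sequence $(w_n)$ is bounded in $\mathcal V(\mathcal X)$, because $\lambda>0$. Along a subsequence, $w_n$ and $\operatorname{div}w_n$ converge weak-\* to finite measures $m$ and $\sigma$ [1, Theorem 1.59]. Testing against $C_c^\infty(\mathcal X)$ gives $\sigma=\operatorname{div}m$. The total variation norm is weak-\* lower semicontinuous, and the norm of $\mathcal H$ is weakly lower semicontinuous. Hence

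$$T_\lambda(m)\le\lim_nD_\lambda(w_n)=\inf D_\lambda=\inf T_\lambda .$$

The converse is the second assertion of Theorem 4.2, applied to a minimizer. ∎

## 5. Illustration: Minimizers May Reach the Boundary

This section is not used in the proofs. It explains why the radius of the mollifier is allowed to vary.

Let $\mathcal X=(0,1)^2$, $a=(0,\frac12)$ and $c=(\frac12,\frac12)$. Choose $v\in C_c^\infty(\mathcal X)$ with $0\le v\le1$ and $v(c)=1$. Take $\mathcal H=\mathbb R$, $y=1$, $\lambda=\frac12$, and the weak-\* continuous measurement

$$\Phi m=\langle m,\nabla v\rangle=-\langle\operatorname{div}m,v\rangle .$$

Suppose that $m\in\mathcal V(\mathcal X)$ has compact support in $\mathcal X$. Testing against a cutoff equal to $1$ near this support gives $\langle\operatorname{div}m,1\rangle=0$. Therefore

$$|\Phi m|=|\langle\operatorname{div}m,v-\tfrac12\rangle|\le\tfrac12\|m\|_{\mathcal V},\qquad T_\lambda(m)\ge\tfrac12(1-\Phi m)^2+|\Phi m|\ge\tfrac12 .$$

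Now let $\mu$ be the segment from $a$ to $c$, that is, $\langle\mu,g\rangle=\int_0^{1/2}g_1(t,\frac12)\,\mathrm dt$. In $\mathcal X$ we have $\operatorname{div}\mu=-\delta_c$. Thus $\|\mu\|_{\mathcal V}=\frac32$, $\Phi\mu=1$, and

$$T_\lambda(\mu/4)=\tfrac9{32}+\tfrac6{32}<\tfrac12 .$$

So no minimizer has compact support in $\mathcal X$. In particular, none is a finite combination of curves $\gamma:[0,1]\to\mathcal X$.

A fixed radius also fails on $\mu$. For an even mollifier and small $\varepsilon$, the divergence of $\mu*\rho_\varepsilon$ is $\rho_\varepsilon(\cdot-a)-\rho_\varepsilon(\cdot-c)$. Its mass in $\mathcal X$ is $\frac32$, whereas $\|\operatorname{div}\mu\|_{\rm TV}=1$.

## Conclusion

For a linear forward operator satisfying (H), the equality of the two infima follows from a property of the spaces alone: each divergence-measure field is a narrow limit of integrable fields of almost no larger norm. A mollifier whose radius vanishes at the boundary gives this property on every open set, and convexity takes care of the data term. We have not considered the nonconvex model for scalar images also proposed in [10].

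## A. Proof of Proposition 3.2

Let $B=\{z\in\mathbb R^d:\sum_i|z_i|\le1\}$. Fix a smooth probability density $\rho$ supported in $B$, and write $\rho_t=t^{-d}\rho(\cdot/t)$.

*Step 1: The radius.* Choose nonnegative functions $b_k\in C_c^\infty(\mathcal X)$, $k\ge1$, such that the sets $\{b_k>0\}$ cover $\mathcal X$. Multiply them by positive constants so that $|\partial^\alpha b_k|\le2^{-k}$ for $0\le|\alpha|\le k$.

Then $r=\sum_kb_k$ is smooth on $\mathbb R^d$, is positive exactly on $\mathcal X$, and satisfies $\|\nabla r\|_\infty\le1$. As a uniform limit of functions in $C_c(\mathcal X)$, it belongs to $C_0(\mathcal X)$. So $\{r\ge t\}$ is a compact subset of $\mathcal X$ for each $t>0$.

Fix $0<\varepsilon<1$. For $x\in\mathcal X$ and $z\in B$, put $x_z=x+\varepsilon r(x)z$. The mean value theorem gives $|r(x_z)-r(x)|\le\varepsilon r(x)$, hence

$$0<r(x_z)\le2r(x).\tag{1}$$

In particular $x_z\in\mathcal X$.

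*Step 2: Mollification.* For bounded Borel maps $\psi:\mathcal X\to\mathbb R$ and $g:\mathcal X\to\mathbb R^d$, define

$$P_\varepsilon\psi(x)=\int_B\psi(x_z)\,\rho(z)\,\mathrm dz,\qquad Q_\varepsilon g(x)=\int_B\Big[g(x_z)+\varepsilon\big(z\cdot g(x_z)\big)\nabla r(x)\Big]\rho(z)\,\mathrm dz .$$

Since $|z\cdot g(x_z)|\le\|g\|_\infty$ for $z\in B$, we have

$$\|P_\varepsilon\psi\|_\infty\le\|\psi\|_\infty,\qquad\|Q_\varepsilon g\|_\infty\le(1+\varepsilon)\|g\|_\infty.\tag{2}$$

We apply the transposes of these operators to $\operatorname{div}m$ and $m$. Explicitly, for $u\in\mathcal X$, let

$$s_\varepsilon(u)=\int_{\mathcal X}\rho_{\varepsilon r(x)}(u-x)\,\mathrm d(\operatorname{div}m)(x),\qquad f_\varepsilon(u)=\int_{\mathcal X}\rho_{\varepsilon r(x)}(u-x)\Big[I+\frac{(u-x)\nabla r(x)^{\mathsf T}}{r(x)}\Big]\mathrm dm(x).$$

For each $x$, the function $\rho_{\varepsilon r(x)}(\cdot-x)$ is a probability density, supported in $\mathcal X$ by (1). On its support, the entries of the matrix in brackets are bounded by $2$. By Tonelli's theorem, $s_\varepsilon$ and $f_\varepsilon$ are defined almost everywhere and integrable. Fubini's theorem and the substitution $u=x+\varepsilon r(x)z$ give

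$$\int_{\mathcal X}s_\varepsilon\psi\,\mathrm du=\langle\operatorname{div}m,P_\varepsilon\psi\rangle,\qquad\int_{\mathcal X}f_\varepsilon\cdot g\,\mathrm du=\langle m,Q_\varepsilon g\rangle.\tag{3}$$

Taking $\psi=\operatorname{sign}s_\varepsilon$ and $g_i=\operatorname{sign}(f_\varepsilon)_i$, and using (2), we obtain

$$\|f_\varepsilon\|_{L^1}+\|s_\varepsilon\|_{L^1}\le(1+\varepsilon)\|m\|_{\mathcal V}.\tag{4}$$

*Step 3: The divergence.* Let $\psi\in C_c^\infty(\mathcal X)$, and choose $t>0$ such that $r\ge t$ on its support. The function $P_\varepsilon\psi$ is smooth, and by (1) it vanishes outside the compact set $\{r\ge t/2\}$. Hence $P_\varepsilon\psi\in C_c^\infty(\mathcal X)$. The chain rule gives $\nabla P_\varepsilon\psi=Q_\varepsilon\nabla\psi$. Therefore, by (3),

$$\int_{\mathcal X}s_\varepsilon\psi\,\mathrm du=\langle\operatorname{div}m,P_\varepsilon\psi\rangle=-\langle m,Q_\varepsilon\nabla\psi\rangle=-\int_{\mathcal X}f_\varepsilon\cdot\nabla\psi\,\mathrm du .$$

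Thus $\operatorname{div}f_\varepsilon=s_\varepsilon$. It follows that $m_\varepsilon:=f_\varepsilon\,\mathrm dx$ belongs to $\mathcal W(\mathcal X)$, and (4) is the required bound.

*Step 4: Convergence.* If $\psi$ and $g$ are bounded and continuous, then $P_\varepsilon\psi\to\psi$ and $Q_\varepsilon g\to g$ at every point of $\mathcal X$ as $\varepsilon\to0$. By (2), dominated convergence applies in (3). Hence $m_\varepsilon\to m$ narrowly in $\mathcal V(\mathcal X)$. ∎

## B. Proof of Theorem 4.2

Since $D_\lambda$ is a restriction of $T_\lambda$, we have $\inf T_\lambda\le\inf D_\lambda$.

For the reverse inequality, fix any $m\in\mathcal V(\mathcal X)$ and take $(m_\varepsilon)$ from Proposition 3.2. By (H), $\Phi m_{1/k}\rightharpoonup\Phi m$ as $k\to\infty$. For each $n\ge2$, Lemma 2.4 and the linearity of $\Phi$ provide a finite convex combination $w_n$ of the fields $m_{1/k}$, $k\ge n$, such that $\|\Phi w_n-\Phi m\|_{\mathcal H}\le1/n$.

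Then $w_n\in\mathcal W(\mathcal X)$ and $\|w_n\|_{\mathcal V}\le(1+\frac1n)\|m\|_{\mathcal V}$. Also $w_n\to m$ narrowly, because $w_n$ only involves indices $k\ge n$. Finally,

$$\inf D_\lambda\le D_\lambda(w_n)\le\frac12\Big(\|y-\Phi m\|_{\mathcal H}+\frac1n\Big)^2+\lambda\Big(1+\frac1n\Big)\|m\|_{\mathcal V}\xrightarrow[n\to\infty]{}T_\lambda(m).$$

Taking the infimum over $m$ concludes the proof. ∎
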